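# Desingularization of real algebraic sets with bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variety of matrices of bounded rank has a desingularization, studied by Khrulkov and Oseledets, whose auxiliary variables are bounded and whose tangent spaces vary in a globally Lipschitz way. General resolution of singularities comes with no such estimate. We ask which varieties admit one, and prove that all do. For every real algebraic variety, compact or not, and every $\varepsilon>0$, Hironaka's resolution can be re-embedded with auxiliary variables of size at most $\varepsilon$ and reach at least $\varepsilon/C$, where $C$ does not depend on $\varepsilon$. This order is optimal. The main tool is a version of the Yomdin–Gromov lemma in which a single diffeomorphism replaces the collection of charts.

**Key words.** desingularization, curvature, reach, semialgebraic sets, Yomdin–Gromov lemma, Riemannian optimization

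**AMS subject classifications.** 14P10, 14E15, 53A07, 65K10

## 1. Introduction

Computations on an algebraic variety are difficult near its singular points, where tangent spaces can turn arbitrarily fast. For $n\times m$ matrices of rank at most $r$, Khrulkov and Oseledets [14] pass to the manifold of pairs $(A,Y)$, where $Y$ is an $(m-r)$-dimensional subspace of $\ker A$. This manifold has two useful features. The new variable ranges over a compact set, and the tangent projector is Lipschitz with a constant independent of the singular values of $A$. Since the variety is a cone, a dilation gives auxiliary variables of size $O(\varepsilon)$ and curvature $O(1/\varepsilon)$ for any $\varepsilon>0$.

Their proof relies on the bilinear equation $AY=0$. We ask whether the conclusion does: *which varieties have a desingularization with both features?* Hironaka's theorem [12] provides smoothness and bounded auxiliary variables, but does not estimate the curvature. The paper contains the following results.

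- Every real algebraic variety has a desingularization with both features, at every scale $\varepsilon$. It coincides with the variety away from the points where the variety is not smooth at that scale (Theorem 2.2).
- Its tangent projector is globally Lipschitz, its reach is at least $\varepsilon/C$, and it distorts lengths in a controlled way (Corollary 2.3).
- The derivatives of a bounded, sufficiently smooth semialgebraic map can be bounded, in terms of its complexity, by composing it with one diffeomorphism of the whole space (Theorem 3.6).
- The order $1/\varepsilon$ cannot be improved, and bounds on finitely many derivatives cannot be replaced by analytic bounds (section 5).

These are existence results. The constants are not explicit, and no efficient algorithm is claimed.

### 1.1. Idea of the construction

Consider the cusp $x_2^2=x_1^3$, parametrized by $(t^2,t^3)$. The bounded variable $t/\sqrt{1+t^2}$ desingularizes it. If we multiply this variable by $\varepsilon$, the resulting space curve has curvature $2/\varepsilon^2$ at $t=0$. So rescaling a fixed desingularization can give the wrong order.

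Take instead $Y=\varepsilon t/\sqrt{\varepsilon+t^2}$. With $t=\sqrt\varepsilon\,s$, the curve becomes
$$\varepsilon\left(s^2,\ \sqrt\varepsilon\,s^3,\ \frac{s}{\sqrt{1+s^2}}\right).$$
For $\varepsilon\le1$ the curve in parentheses has speed at least $c(1+|s|)$ and acceleration at most $C(1+|s|)$. The curvature is therefore $O(1/\varepsilon)$.

In general we cannot guess such a formula. We encode a very thin tube around a given resolution by a bounded map $f$ with very large derivatives. We then find a diffeomorphism $G$ such that $G$ and $f\circ G$ both have bounded derivatives. The preimage of the tube under $G$ is thick, and a suitable section of it is the manifold we want.

## 2. Desingularization at a prescribed scale

### 2.1. Regular sets

We write $\nabla^j$ for the $j$-th derivative and $\sigma_e$ for the $e$-th largest singular value. Let $p\ge2$. A set $W\subset\mathbb R^D$ is *$(p,\rho)$-regular at $z\in W$* if there are a linear subspace $T$ and a $C^p$ map $\Gamma:\{v\in T:|v|<\rho\}\to T^\perp$ such that
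$$\Gamma(0)=0,\qquad \nabla\Gamma(0)=0,\qquad \|\nabla^j\Gamma\|\le\rho^{1-j}\quad(2\le j\le p),$$
and $W$ coincides with the graph $\{z+v+\Gamma(v)\}$ inside the ball $B(z,\rho)$. It is *$(p,\rho)$-regular* if this holds at all its points.

The property persists when $\rho$ decreases, and dilating $W$ dilates $\rho$. We have $|\Gamma(v)|\le|v|^2/(2\rho)$, so the map $v\mapsto z+v+\Gamma(v)$ sends $\{|v|<\rho/2\}$ into $W$. We call these maps the *charts* of $W$.

The implicit and inverse function theorems, with their usual estimates, give the following.

**Lemma 2.1.** *There is $c'>0$, depending only on $c,K,p$ and the dimensions, with these properties.*

*(a) If $\Phi:B(z,c)\to\mathbb R^e$ satisfies $\Phi(z)=0$, $\|\Phi\|_{C^p}\le K$ and $\sigma_e(\nabla\Phi(z))\ge c$, then $\Phi^{-1}(0)$ is $(p,c')$-regular at $z$.*

*(b) Let $W$ be $(p,c)$-regular. If $\Psi:W\to\mathbb R^{D'}$ has derivatives of orders $1,\dots,p$ at most $K$ in the charts, and $|\Psi(z)-\Psi(z')|\ge c|z-z'|$ on $W$, then $\Psi(W)$ is $(p,c')$-regular.*

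### 2.2. General statement and estimation of curvature

A semialgebraic set has *complexity at most $\kappa$* if it is a Boolean combination of sign conditions on at most $\kappa$ polynomials, of degree at most $\kappa$, in at most $\kappa$ variables. The coefficients are unrestricted. The complexity of a map is that of its graph.

Let $\pi$ denote projection to the first $N$ coordinates. A *lift* of $V\subset\mathbb R^N$ is a closed semialgebraic $C^\infty$ submanifold
$$\widetilde V\subset\mathbb R^N\times[-1,1]^l,\qquad l\ge1,$$
without boundary and of pure dimension $d$, such that $\pi(\widetilde V)=V$.

Let $V$ be the Euclidean closure of the nonsingular locus of an irreducible real variety. Hironaka's theorem [12] gives a nonsingular algebraic set in $\mathbb R^N\times\mathbb{RP}^s$ that projects onto $V$, isomorphically over the nonsingular locus. Representing points of $\mathbb{RP}^s$ by orthogonal projectors makes it a lift.

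Fix a lift and an integer $p\ge d+2$. Let $S_\varepsilon$ be the set of points $x\in V$ at which one of the following fails:

- $V$ is $(p+1,\varepsilon)$-regular at $x$;
- $\pi$ is an embedding on $\widetilde V\cap\pi^{-1}(B(x,\varepsilon))$.

For Hironaka's lift, each nonsingular point lies outside $S_\varepsilon$ once $\varepsilon$ is small.

**Theorem 2.2.** *Let $\widetilde V$ be a lift of $V$ of complexity at most $\kappa$, and let $p\ge d+2$. There is $C=C(\kappa,p)$ such that for every $\varepsilon>0$ there is a $C^\infty$ map $Y:\widetilde V\to\mathbb R^{N+2l}$ with the following properties.*

1. *$(\pi,Y)$ embeds $\widetilde V$ as a closed submanifold $\widehat V$.*
2. *$|Y|\le\varepsilon$.*
3. *$\widehat V$ is $(p,\varepsilon/C)$-regular.*
4. *$Y=0$ over all points at distance more than $\varepsilon$ from $S_\varepsilon$.*

The proof occupies sections 3 and 4. Only the embedding changes: the manifold and its map onto $V$ stay the same. In particular, a resolution remains a resolution, and critical points of pulled-back functions are unchanged.

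**Corollary 2.3.** *Put $\rho=\varepsilon/C$.*

*(a) The tangent projectors of $\widehat V$ satisfy $\|P_z-P_{z'}\|_2\le|z-z'|/\rho$ for all $z,z'\in\widehat V$.*

*(b) The reach of $\widehat V$ is at least $\rho/2$. That is, every point at distance less than $\rho/2$ from $\widehat V$ has a unique nearest point in it.*

*(c) If two points of $\widehat V$ are joined in $\widehat V$ by a path whose projection to $V$ has length $\ell$, their intrinsic distance is at most $C'(\ell+\varepsilon)$, with $C'=C'(\kappa,p)$.*

*Proof.* If $|z-z'|<\rho$, write $z'=z+v+\Gamma(v)$. Then
$$\|P_z-P_{z'}\|_2\le\|\nabla\Gamma(v)\|\le|z-z'|/\rho,\qquad \operatorname{dist}(z'-z,T_z\widehat V)\le|z-z'|^2/\rho .$$
Both final bounds are trivial if $|z-z'|\ge\rho$. The first is (a). The second is Federer's criterion for (b) [8, Theorem 4.18].

The part of $\widehat V$ over a ball of radius $\varepsilon$ lies in a ball of radius $2\varepsilon$, so boundedly many charts cover it. Each connected subset of it therefore has diameter $O(\varepsilon)$ in the intrinsic metric of $\widehat V$. Cutting the path into at most $1+\ell/\varepsilon$ arcs of projected length at most $\varepsilon$ proves (c). ∎

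**Remark.** An arbitrary real algebraic set is a finite union of closures of nonsingular loci of irreducible varieties. Apply the theorem to each, and place the resulting manifolds at equally spaced heights in one more auxiliary coordinate. This gives a manifold, possibly with components of different dimensions, that projects onto the whole set and has properties 2 and 3 after a change of constants.

## 3. Reparametrization by a single diffeomorphism

### 3.1. Tame maps and smooth choices

In sections 3 and 4, *constant* and *bounded* refer to bounds that depend only on the bounds in the hypotheses and on $p$. A set or map is *tame* if it is semialgebraic of bounded complexity. It is *locally tame* if its restrictions to all unit cubes are tame, with a common bound.

Sets of bounded complexity form finitely many semialgebraic families. The following facts thus come from the standard theory [3, 6].

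- **(T1)** A formula of bounded length involving tame sets and arbitrary real numbers defines a tame set. A tame set with nonempty fibers has a tame section.
- **(T2)** A tame function of one variable is $C^1$ and monotone between boundedly many points. A tame map on a nonempty compact set is continuous off a closed tame subset of smaller dimension.
- **(T3)** A continuous tame function on a compact set $A\subset\mathbb R^m$ can be uniformly approximated by tame $C^\infty$ functions on $\mathbb R^m$. The complexity bound does not depend on the accuracy.

Here is the reason for the uniformity in (T3). Normalize the function $f$ to have values in $[0,1]$, and extend it continuously by Hausdorff's formula
$$x\mapsto\inf_{a\in A}\big(f(a)+|x-a|/\operatorname{dist}(x,A)-1\big),\qquad x\notin A.$$
The extensions belong to a semialgebraic family $(f_b)$ of continuous functions $\mathbb R^m\to[0,1]$. Its parameter set splits into finitely many smooth cells $B_i$ on which $f_b(x)$ is jointly continuous [6, Chapter 6, §2].

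Efroymson's theorem [3, §8.8] says that a continuous semialgebraic function on a semialgebraic $C^\infty$ manifold has a semialgebraic $C^\infty$ approximation within any positive continuous semialgebraic tolerance. Apply it once on each $B_i\times(0,1)\times\mathbb R^m$, with the middle coordinate as the tolerance.

**Lemma 3.1.** *Let $T\subset\mathbb R^m$ be compact and tame. Let $\Omega\subset T\times\mathbb R^k$ be tame and relatively open, with nonempty fibers over $T$. There are boundedly many tame $C^\infty$ maps $\gamma_i:\mathbb R^m\to\mathbb R^k$ such that each $t\in T$ satisfies $(t,\gamma_i(t))\in\Omega$ for some $i$.*

*Proof.* We use induction on $\dim T$, starting from the empty set. Take a tame section $\gamma$ of $\Omega$. It is continuous off a closed set $T'$ of smaller dimension. By induction, boundedly many maps serve all points of $T'$. Since $\Omega$ is open, the points of $T$ that they do not serve form a compact tame subset of $T\setminus T'$. On that subset, a sufficiently close approximation of $\gamma$ from (T3) is still a section. ∎

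**Lemma 3.2.** *Let $T$ be compact and tame. Suppose that for each $t\in T$ some intervals $[a,b]\subset[0,1]$, with $a\le b$, are declared admissible, and that:*

- *the admissible triples $(t,a,b)$ form a tame, relatively open set;*
- *subintervals of admissible intervals are admissible;*
- *for each $t$, the interval $[0,1]$ can be cut into boundedly many admissible intervals.*

*Then there are boundedly many tame $C^\infty$ functions with $0=s_0<s_1<\dots<s_k=1$ on $T$ such that each $[s_{i-1}(t),s_i(t)]$ is admissible for $t$.*

*Proof.* A tuple of reals determines a subdivision of $[0,1]$: truncate its entries to $[0,1]$ and sort them. These operations are continuous, so Lemma 3.1 applies to the tuples that determine admissible subdivisions.

Merge the cut points of all the resulting tuples and sort them. We obtain continuous tame functions $0=\tilde s_0\le\dots\le\tilde s_k=1$. At each $t$ they refine an admissible subdivision. By compactness, admissibility survives small uniform perturbations. Replace $\tilde s_i$ by $(1-\eta)\tilde s_i+\eta i/k$ with small $\eta>0$, and apply (T3) for $0<i<k$. ∎

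### 3.2. One variable

Let $Q$ be a closed cube of bounded size, possibly a point. For a $C^p$ map $F(x,y)$ on $[0,1]\times Q$, with components $F_i$, put
$$m_j(x)=\max\{|\partial_x^j\partial_y^\alpha F_i(x,y)|:\ y\in Q,\ |\alpha|\le p-j,\ \text{all } i\}.$$

**Lemma 3.3.** *If $F$ is tame and $m_1$ is bounded, there is a set $\Sigma\supset\{0,1\}$ of boundedly many points such that*
$$m_j(x)\le C\operatorname{dist}(x,\Sigma)^{1-j},\qquad x\notin\Sigma,\quad 1\le j\le p .$$

*Proof.* Let $H=\partial_x^{j-1}\partial_y^\alpha F_i$, where $j\ge2$ and $|\alpha|\le p-j$. Both $H$ and its first derivatives in $y$ are at most $m_{j-1}$ in absolute value. Choose a tame map $\gamma(x)\in Q$ that maximizes $|\partial_xH(x,\cdot)|$. Off boundedly many points,
$$(\partial_xH)(x,\gamma(x))=\frac{d}{dx}H(x,\gamma(x))-\nabla_yH\cdot\gamma'(x).\tag{3.1}$$
The function $H(x,\gamma(x))$ and the coordinates of $\gamma$ have boundedly many intervals of monotonicity. Integrating absolute values and summing over $H$ gives, for every interval $I$,
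$$\int_I m_j\,dx\le C\max_I m_{j-1}.$$

Choose $\Sigma$ so that all $m_j$ are monotone between its points. Put $\delta=\operatorname{dist}(x,\Sigma)$ and $I=[x-\delta/2,x+\delta/2]$. Monotonicity gives $m_j(x)\delta/2\le\int_Im_j$. All points of $I$ are at distance at least $\delta/2$ from $\Sigma$, so the claim follows by induction on $j$. ∎

Call a $C^p$ function $\varphi(t,x)$ *flat at $x_0$* if all its partial derivatives of order at most $p$ that involve $x$ vanish at $x=x_0$. If functions on adjacent intervals are flat at the common endpoint and agree there for all $t$, they join to a $C^p$ function.

**Lemma 3.4.** *Let $T$ be a closed cube. Let $F(t,x,y)$ be a tame $C^{2p}$ map on $T\times[0,1]\times Q$ with $\partial_y^\alpha F$ bounded for $|\alpha|\le p$. There is a tame $C^p$ function $\varphi:T\times[0,1]\to[0,1]$ such that:*

- *$\varphi(t,\cdot)$ is nondecreasing, fixes $0$ and $1$, and $\varphi$ is flat at both points;*
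- *the derivatives of order at most $p$ in $(x,y)$ of $\varphi$ and of $F(t,\varphi(t,x),y)$ are bounded.*

*Proof.* We first bound one derivative in $x$, and then the higher ones.

*Step 1: reduction to functions independent of $y$.* For each $H=\partial_y^\alpha F_i$ with $|\alpha|\le p-1$, apply Lemma 3.1, with parameter $(t,x)$, to the following condition on $y$:
$$|\partial_xH(t,x,y)|>\max_Q|\partial_xH(t,x,\cdot)|-1 .$$
We identify the interior of $Q$ with a Euclidean space by a tame $C^\infty$ diffeomorphism, so the resulting maps $\gamma$ take values in $Q$.

Let $u_1,\dots,u_k$ list all functions $H(t,x,\gamma(t,x))$ and all coordinates of the maps $\gamma$. They are tame, bounded and of class $C^{p+1}$. By the identity (3.1),
$$m_1(t,x)\le C\Big(1+\sum_i|\partial_xu_i(t,x)|\Big).\tag{3.2}$$

*Step 2: the first derivative.* Declare an interval admissible if, for each $i$, either $\partial_xu_i>-1$ throughout it or $\partial_xu_i<1$ throughout it. Lemma 3.2 applies by (T2). Let $[a(t),b(t)]$ be one of its intervals.

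We claim that there are bounded tame $C^\infty$ functions $e_i(t)$ with
$$e_i\,\partial_xu_i\ge|\partial_xu_i|-5\quad\text{on }[a,b].$$
Let $\mu_+$ and $\mu_-$ be the maximum and minimum of $\partial_xu_i$ on $[a,b]$, and let $\tilde e_i$ be $\mu_++\mu_-$ truncated to $[-1,1]$.

- If $\mu_+\ge2$, then $\mu_->-1$ and $\tilde e_i=1$.
- If $\mu_-\le-2$, then $\mu_+<1$ and $\tilde e_i=-1$.
- Otherwise $|\partial_xu_i|<2$ on $[a,b]$.

In every case $\tilde e_i\partial_xu_i\ge|\partial_xu_i|-4$. Since $\tilde e_i$ is continuous, (T3) proves the claim.

Write $x=a+(b-a)z$ with $z\in[0,1]$, and set
$$\psi(t,z)=(5k+1)z+\sum_ie_i(t)\big(u_i(t,x)-u_i(t,a)\big).$$
Then $\partial_z\psi\ge1+(b-a)\sum_i|\partial_xu_i|$ and $1\le\psi(t,1)\le C$. Use $\xi=\psi(t,z)/\psi(t,1)$ as a new variable. The inverse substitution $x=\varphi_1(t,\xi)$ is tame and $C^{p+1}$. Since $b-a\le1$,
$$0<\partial_\xi\varphi_1\le\frac{C}{1+\sum_i|\partial_xu_i|}.$$
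By (3.2), the map $\widetilde F=(\varphi_1,F(t,\varphi_1,y))$ has bounded $m_1$. From here on $m_j$ refers to $\widetilde F$.

*Step 3: higher derivatives.* Declare $[a',b']$ admissible if
$$m_j(t,\xi)\operatorname{dist}(\xi,\{a',b'\})^{j-1}<C\qquad(\xi\in[a',b'],\ 2\le j\le p).$$
This condition is open and passes to subintervals. For a large constant $C$, Lemma 3.3 supplies the last hypothesis of Lemma 3.2. Let $[a'(t),b'(t)]$ be one of the resulting intervals, and let $L\le1$ be its length.

Let $\omega$ be the polynomial with $\omega(0)=0$, $\omega(1)=1$ and $\omega'(s)$ proportional to $s^p(1-s)^p$. Substitute $\xi=a'+L\omega(s)$. With $r=\min(s,1-s)$,
$$\operatorname{dist}(\xi,\{a',b'\})\ge cLr^{p+1},\qquad|\partial_s^i\xi|\le CLr^{p+1-i}\quad(1\le i\le p).$$
Let $j\ge1$ and $|\alpha|\le p-j$. The derivative $\partial_s^j\partial_y^\alpha$ of the composite is a sum of boundedly many terms
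$$(\partial_\xi^h\partial_y^\alpha\widetilde F)\,\partial_s^{i_1}\xi\cdots\partial_s^{i_h}\xi,\qquad i_1+\dots+i_h=j.$$
Each is bounded by
$$C(Lr^{p+1})^{1-h}L^hr^{h(p+1)-j}=CLr^{p+1-j}\le C .$$

We now have boundedly many substitutions $x=\varphi_1(t,a'+L\omega(s))$. They are flat at both ends, and their ranges follow one another from $0$ to $1$. Concatenating them on equal subintervals of $[0,1]$ gives $\varphi$. ∎

### 3.3. Several variables

**Proposition 3.5.** *Let $R\ge1$ and $0<\theta\le1$ be constants. Let $f(t,x)$ be a bounded tame map of class $C^{2^np}$ on $\mathbb R^m\times\mathbb R^n$ that vanishes outside $[-R,R]^{m+n}$. There is a tame $C^p$ map $g(t,x)$ such that:*

- *each $g(t,\cdot)$ is a diffeomorphism of $\mathbb R^n$, and $|g-x|_\infty\le\theta$;*
- *$g=x$ outside $[-R-n,R+n]^{m+n}$;*
- *the derivatives of order at most $p$ in $x$ of $g-x$ and of $f(t,g(t,x))$ are bounded.*

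*Proof.* We use induction on $n$, for all $m$ and $p$. The case $n=0$ is trivial. Write $x=(x_1,y)$. Apply the case $n-1$, with parameter $(t,x_1)$ and order $2p$, to get a map $g'$. Put $R'=R+n-1$ and
$$F(t,x_1,y)=\big(g'(t,x_1,y)-y,\ f(t,x_1,g'(t,x_1,y))\big).$$
This map is tame and $C^{2p}$, vanishes outside $[-R',R']^{m+n}$, and has bounded derivatives in $y$ up to order $2p$.

Cut $[-R',R']$ into boundedly many equal intervals of length at most $\theta$. On each, apply Lemma 3.4 after rescaling, with $T=[-R'-1,R'+1]^m$ and $Q=[-R',R']^{n-1}$. Join the results into one function $\varphi(t,x_1)$.

Extend $\varphi$ to all $x_1\in\mathbb R$ by a fixed nondecreasing piecewise polynomial $C^p$ function that fixes $\pm R'$, is flat there, and equals $x_1$ for $|x_1|\ge R'+\theta$. Then $|\varphi-x_1|\le\theta$.

Let $\chi(t,y)$ be a fixed piecewise polynomial $C^p$ function with values in $[0,1]$, equal to $1$ on $[-R',R']^{m+n-1}$ and supported in $(-R'-1,R'+1)^{m+n-1}$. For $0\le\eta<1$ define
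$$\varphi_\eta=x_1+(1-\eta)\chi(t,y)(\varphi(t,x_1)-x_1),\qquad g=(\varphi_\eta,\ g'(t,\varphi_\eta,y)).$$
We have $\partial_{x_1}\varphi_\eta\ge\eta$. Hence for $\eta>0$ the map $g(t,\cdot)$ is a composition of two diffeomorphisms. Its support and displacement are as required. Moreover,
$$(g-x,\ f(t,g))=(\varphi_\eta-x_1,\ F(t,\varphi_\eta,y)).$$

Since $F$ vanishes wherever $\chi\ne1$, we have $F(t,\varphi_0,y)=F(t,\varphi,y)$. The derivative bounds therefore hold for $\eta=0$. The right-hand side has compact support and depends continuously on $\eta$ in $C^p$. So the bounds, increased by $1$, hold for some $\eta>0$. The complexity of $g$ does not depend on how small $\eta$ is. ∎

### 3.4. The whole space

**Theorem 3.6.** *For all $D$ and $p$ there is $q\ge p$ with the following property. Let $f$ be a bounded, locally tame $C^q$ map on $\mathbb R^D$. Then there is a $C^p$ diffeomorphism $G$ of $\mathbb R^D$ with*
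$$\|G-\mathrm{id}\|_{C^p}+\|f\circ G\|_{C^p}\le C,$$
*where $C$ depends only on $p$ and on the bounds for $|f|$ and for its local complexity.*

*If the derivatives of $f$ of order at most $p$ are at most $K$ outside a set $Z$, one can also have $G=\mathrm{id}$ at distance more than $C$ from $Z$, with $C$ depending on $K$ as well.*

*Proof.* The first assertion is the case $Z=\mathbb R^D$ of the second. Color $\mathbb Z^D$ by residues modulo $2D+5$, and number the colors $1,\dots,k$. Put $p_i=2^{D(k-i)}p$ and $q=p_0$. Let $(\chi_j)_{j\in\mathbb Z^D}$ be a partition of unity formed by the translates of a piecewise polynomial $C^{q+1}$ function supported in $[-1,1]^D$. Call $j$ *active* if $j+[-1,1]^D$ meets $Z$.

Starting from $G_0=\mathrm{id}$, we construct locally tame $C^{p_i}$ diffeomorphisms $G_i$ with $|G_i-\mathrm{id}|_\infty\le i/k$. For active $j$ of color $i$, the map $(\chi_jf)\circ G_{i-1}$ is tame and vanishes outside $j+[-2,2]^D$. Apply Proposition 3.5 to it, with order $p_i$ and $\theta=1/k$.

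The resulting diffeomorphisms are supported in the disjoint cubes $j+[-D-2,D+2]^D$. They combine into one diffeomorphism $g_i$, and we put $G_i=G_{i-1}\circ g_i$.

Let $G=G_k$. Each $g_i-\mathrm{id}$ is bounded in $C^p$, hence so is $G-\mathrm{id}$. For active $j$ of color $i$, the map $(\chi_jf)\circ G_i$ is bounded in $C^p$, and composing it with $g_{i+1},\dots,g_k$ preserves this. For inactive $j$, the map $\chi_jf$ is already bounded in $C^p$. Only boundedly many terms of $f\circ G=\sum_j(\chi_jf)\circ G$ are nonzero near any point, which proves the estimate. Finally, $G$ is the identity outside the cubes around the active points. ∎

No bound on the derivatives of $G^{-1}$ is asserted, and none will be used.

## 4. Construction of the desingularization

### 4.1. Uniform transversality

Let $\Pi(y)$ be a field of orthogonal projectors of rank $e\ge1$ on an open subset of $\mathbb R^D$. For a vector field $\Phi$ with $\Pi\Phi=\Phi$, put
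$$\tau(\Phi)=|\Phi|+\sigma_e(\Pi\nabla\Phi).$$

**Lemma 4.1.** *Let $p\ge D-e+2$. For all $K,R,\lambda>0$ there is $\eta>0$ with the following property. Suppose that $\beta:\mathbb R^D\to\mathbb R$ has $C^p$ norm at most $K$, and that $\Pi$ and $\Phi$ are defined on $\{\beta>1/2\}$ and have $C^p$ norms at most $K$. Then there is $v\in\mathbb R^D$ with $|v|\le\lambda$ such that*
$$\tau(\Phi-\Pi v)\ge\eta\quad\text{on }\{\beta=1\}\cap\overline B(0,R).$$

*Proof.* Suppose that $(\beta_n,\Pi_n,\Phi_n)$ is a counterexample for $\eta=1/n$. By Arzelà–Ascoli we may assume that $\beta_n\to\beta$ locally uniformly, and that $\Pi_n\to\Pi$ and $\Phi_n\to\Phi$ in $C^{p-1}$ on compact subsets of $\{\beta>1/2\}$.

The set $\{(y,v):\Phi(y)=\Pi(y)v\}$ is a $C^{p-1}$ bundle of affine spaces, of total dimension $2D-e$. Since $p-1>D-e$, Sard's theorem gives a regular value $v$ of its projection to the second factor, with $|v|\le\lambda$. At each zero of $\Phi-\Pi v$, the image of $\nabla(\Phi-\Pi v)$ then contains the image of $\Pi$. Thus $\tau(\Phi-\Pi v)>0$ everywhere.

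This function has a positive lower bound on the compact set $\{\beta\ge3/4\}\cap\overline B(0,R)$. On that set $\tau(\Phi_n-\Pi_nv)$ converges to it uniformly. For large $n$ the set contains $\{\beta_n=1\}\cap\overline B(0,R)$, a contradiction. ∎

### 4.2. Proof of Theorem 2.2

Dilating the first $N$ coordinates does not change the complexity of $\widetilde V$. It therefore suffices to treat $\varepsilon=1$, with a constant $C_1\ge1$ in place of $\varepsilon$ as the bound in property 2 and as the distance in property 4. Indeed, that statement at the scale $\varepsilon/C_1$ gives the theorem, because $S_{\varepsilon/C_1}\subset S_\varepsilon$.

Put $D=N+l$ and $e=D-d\ge1$. We say that something holds *at remote points* if it holds whenever the first $N$ coordinates are at distance more than some constant from $S_1$. We use the integer $q$ and the partitions of unity from section 3.4.

*Step 1: cutting off the old auxiliary variables.* Let $\xi:\mathbb R^N\to[0,1]$ be the sum of those $\chi_j$, $j\in\mathbb Z^N$, whose supports meet $S_1$. Define $\iota(x,u)=(x,\xi(x)u)$ on $\widetilde V$.

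Over $S_1$ we have $\xi=1$. Over every other point, $\pi$ is injective and immersive. Hence $\iota$ is a proper injective immersion. Its image $M$ is a closed, locally tame $C^{q+1}$ submanifold of $\mathbb R^D$. At remote points it coincides with $V\times\{0\}$ and is $(p+1,1)$-regular.

*Step 2: encoding a tube.* For $z\in M$, let $r(z)>0$ be the largest radius such that every point of $B(z,r(z))$ has a unique nearest point in $M$. It depends continuously on $z$. The nearest-point map $\nu$ is $C^q$ on these balls, and $\nu(z+v)=z$ for normal vectors with $|v|<r(z)$ [7; 8, Theorem 4.8].

By the implicit function theorem there is a constant $0<c_0\le1$ such that, at remote $z$, we have $r(z)\ge2c_0$ and the derivatives of $\nu$ of orders $1,\dots,p$ are bounded on $B(z,c_0)$. On $M$ define
$$\delta=\sum_j\delta_j\chi_j,\qquad\delta_j=\min\Big(c_0,\ \tfrac12\inf_{M\cap\operatorname{supp}\chi_j}r\Big).$$
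Then $0<\delta\le\min(1,r/2)$, and $\delta=c_0$ at remote points. The function $\delta$ is locally tame, however small the numbers $\delta_j$ are.

Let $U$ be the open tube of points $z+v$ with $v$ normal to $M$ at $z$ and $|v|<\delta(z)$. For $y\in U$, let $\Pi(y)$ be the normal projector of $M$ at $\nu(y)$, and put
$$w(y)=\frac{y-\nu(y)}{\delta(\nu(y))}.$$
Let $\beta$ be a fixed piecewise polynomial $C^q$ function of $|w|^2$, equal to $1$ for $|w|\le1/2$ and to $0$ for $|w|\ge3/4$. The map
$$f=\beta\cdot(1,\ w,\ \Pi,\ \nu-\mathrm{id}),$$
extended by zero, is bounded, locally tame and $C^q$ on $\mathbb R^D$. At remote points its derivatives of order at most $p$ are bounded.

*Step 3: thickening the tube.* Theorem 3.6 gives a diffeomorphism $G$ that is the identity at remote points. Denote composition with $G$ by a bar. The function $\bar\beta$ is bounded in $C^p$. Dividing by it shows that $\bar w$, $\bar\Pi$ and $\bar\nu-G$ are bounded in $C^p$ on $\Omega=\{\bar\beta>1/2\}$. Hence so is $\bar\nu-\mathrm{id}$.

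Let $E=\{y\in G^{-1}(U):|\bar w(y)|\le1/2\}$. On $E$ we have $\bar\beta=1$, so $\Omega$ contains a neighborhood of $E$ of constant radius.

*Step 4: choosing a section of the tube.* For $a:\mathbb R^D\to\mathbb R^D$ with $\|a\|_{C^p}\le1/4$, put
$$\Phi_a=\bar w-\bar\Pi\,(a\circ\bar\nu)\quad\text{on }\Omega .$$
These fields satisfy $\bar\Pi\Phi_a=\Phi_a$ and are bounded in $C^p$. With $\tau$ taken relative to $\bar\Pi$,
$$|\tau(\Phi_a)-\tau(\Phi_{a'})|\le C\|a-a'\|_{C^1}.\tag{4.1}$$
We claim that some such $a$ vanishes at remote points and satisfies $\tau(\Phi_a)\ge c$ on $E$, for a constant $c>0$.

For $j\in\mathbb Z^D$ put $E_j=E\cap\bar\nu^{-1}(j+[-1/2,1/2]^D)$. These sets cover $E$, and each lies within a constant distance of $j$. For remote $j$, the map $G$ is the identity near $E_j$. Since $\nabla w\cdot v=v/\delta$ for $v$ in the image of $\Pi$, we get $\tau(\Phi_0)\ge1$ on those $E_j$.

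Color the remaining $j$ by residues modulo $4$. Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]^D$ and supported in $(-2,2)^D$. Start with $a_0=0$ and $\eta_0=1$.

Suppose that $\tau(\Phi_{a_{i-1}})\ge\eta_{i-1}$ on the remote $E_j$ and on those of colors less than $i$. We take
$$a_i=a_{i-1}+\sum_{j\text{ of color }i}\zeta(\cdot-j)\,v_j,\qquad|v_j|\le\lambda_i .$$
The terms of the sum have disjoint supports. Choose the constant $\lambda_i$ so small that the sum has $C^p$ norm at most $4^{-D-1}$ and, by (4.1), changes $\tau$ by at most $\eta_{i-1}/2$.

Near $E_j$ of color $i$ we have $\Phi_{a_i}=\Phi_{a_{i-1}}-\bar\Pi v_j$. Lemma 4.1 applies because $p\ge d+2$. It provides $v_j$ such that $\tau(\Phi_{a_i})\ge\eta$ on $E_j$, with one constant $\eta$ for all these $j$. Put $\eta_i=\min(\eta_{i-1}/2,\eta)$. After $4^D$ colors the claim is proved.

*Step 5: the new embedding.* Let $M'=\{y\in\Omega:\Phi_a(y)=0\}$. By the definition of $w$,
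$$G(M')=\{z+\delta(z)\Pi(z)a(z):z\in M\}.$$
This is a section of the tube. Thus $M'\subset E$, and $\bar\nu:M'\to M$ is a $C^p$ diffeomorphism.

Let $y\in M'$. For $y'$ in a ball of constant radius about $y$, we have $y'\in\Omega$ and $\|\bar\Pi(y')-\bar\Pi(y)\|_2<1$. So $\bar\Pi(y)$ is injective on the image of $\bar\Pi(y')$. In that ball, $M'$ is therefore the zero set of $\bar\Pi(y)\Phi_a$, a map into an $e$-dimensional space. Since $\tau(\Phi_a)(y)\ge c$, Lemma 2.1(a) shows that $M'$ is $(p,c')$-regular.

Define $h:M\to\mathbb R^D$ by $h(z)=(\bar\nu|_{M'})^{-1}(z)-z$. It is bounded and vanishes at remote points. Its graph $\widehat M$ is closed, and is the image of $M'$ under
$$y\mapsto(\bar\nu(y),\ y-\bar\nu(y)).$$
This map has bounded derivatives of orders $1,\dots,p$, and it has the linear left inverse $(z,h)\mapsto z+h$. By Lemma 2.1(b), $\widehat M$ is $(p,c'')$-regular. Hence
$$Y_0(x,u)=\big(\xi(x)u,\ h(\iota(x,u))\big)\in\mathbb R^{N+2l}$$
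has all the required properties, except that it is only $C^p$.

*Step 6: smoothing.* Smooth maps are dense in the strong $C^p$ topology [13, Chapter 2]. Approximate $Y_0$ in this topology by a $C^\infty$ map $Y$. Multiplying by a fixed smooth cutoff equal to $1$ on the support of $Y_0$ keeps $Y$ zero at remote points.

Regard $Y-Y_0$ as a map on $\widehat M$. We can make its $C^p$ norm in all charts as small as we wish. It is then globally $\frac12$-Lipschitz, by the derivative bound for nearby points and by the uniform bound for distant ones. Lemma 2.1(b), applied to $\mathrm{id}+(0,Y-Y_0)$, completes the proof. ∎

## 5. Sharpness

### 5.1. The order of the curvature

**Proposition 5.1.** *Let $V\subset\mathbb R^N$ be semialgebraic, and suppose that its tangent cone at some point $x$ is not a linear space. There are $C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and any $k$, a $(2,\rho)$-regular set $W\subset V\times\{Y\in\mathbb R^k:|Y|\le\varepsilon\}$ that projects onto $V$ has $\rho\le C\varepsilon$.*

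*Proof.* Otherwise there is a sequence of such sets with $\varepsilon\to0$ and $\rho/\varepsilon\to\infty$. Choose $\lambda\to0$ with $\varepsilon=o(\lambda)$ and $\lambda=o(\rho)$.

Let $v_1,v_2$ be in the tangent cone, and let $s_1,s_2\in\mathbb R$. By curve selection, $V$ contains points $x_i=x+\lambda v_i+o(\lambda)$. Lift $x,x_1,x_2$ to $z,z_1,z_2\in W$. Then $|z_i-z|=O(\lambda)$. The chart at $z$ shows that
$$z+s_1(z_1-z)+s_2(z_2-z)$$
is within $O(\lambda^2/\rho)=o(\lambda)$ of $W$. Projecting, we find that $s_1v_1+s_2v_2$ is in the tangent cone. The cone is thus a linear space, a contradiction. ∎

### 5.2. Analytic bounds

Theorem 2.2 controls any fixed number of derivatives. Call a set *analytically $\rho$-regular* if it is $(2,\rho)$-regular and each map $\Gamma$ extends holomorphically to the complex ball of radius $\rho$, with $|\Gamma|\le\rho$ there.

**Proposition 5.2.** *Let $V=\{x_1x_2=x_3^3\}\subset\mathbb R^3$, and fix $k$ and $C$. For small $\varepsilon$, no analytically $(\varepsilon/C)$-regular set $W\subset V\times\{Y\in\mathbb R^k:|Y|\le\varepsilon\}$ projects onto $V$.*

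*Proof.* Suppose that one does, and dilate by $1/\varepsilon$. The equation becomes $x_1x_2=\varepsilon x_3^3$. Let $A$ be the part of $W$ over the arc $x_3=1$, $\varepsilon\le x_1\le1$. Put $r=\min(1/C,1/4)$. Since $A$ lies in the closed ball of radius $2$, it is covered by balls of radius $r/2$ centered in $A$, whose number is bounded independently of $\varepsilon$.

Consider the chart at one of the centers, on the complex ball $|v|<r$. The Schwarz lemma gives $|v+\Gamma(v)|\le1/2$, so $x_3\ne0$ and $|x_1|\le3/2$. The equation persists by analytic continuation, so $x_1\ne0$. Thus $\log(2/|x_1|)$ is positive and pluriharmonic. By Harnack's inequality on complex lines, its values for $|v|\le r/2$ are within a factor $3$ of its value at $0$.

The values of $\log\log(2/x_1)$ on $A$ therefore lie in boundedly many intervals of length $2\log3$. But they fill $[\log\log2,\log\log(2/\varepsilon)]$, which is impossible for small $\varepsilon$. ∎

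## 6. Related work

The curvature estimate for bounded-rank matrices is due to Khrulkov and Oseledets [14]. Rebjock and Boumal [20] develop the Riemannian geometry of that manifold and prove convergence guarantees on it. Gao, Peng and Yuan [9] extend the construction to Tucker and tensor train varieties. These constructions use the specific form of the rank constraints and, unlike ours, are explicit. Levin, Kileel and Boumal [15] study general smooth lifts through properties that do not depend on a metric, and Theorem 2.2 preserves those properties.

Greene [10] shows that every manifold carries a complete metric of bounded curvature. That gives no counterpart to the bound on $Y$, or to Corollary 2.3(c).

The lemma of Yomdin [21] and Gromov [11] covers a semialgebraic subset of the unit cube by boundedly many charts with bounded derivatives. Proofs and refinements are in [2, 4, 16, 19], and [22] is a survey. Those charts are not required to join into a manifold. The maximizing curve in Lemma 3.3 and the power substitution in Lemma 3.4 come from these proofs. The additions here are cut points that depend smoothly on the parameters, and the resulting passage to one diffeomorphism.

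The closest global results known to us are the triangulation theorems of Ohmoto and Shiota [17] and Pawłucki [18]. Pawłucki makes a continuous definable map on a compact set $C^p$ by composing it with a $C^p$ homeomorphism from a polyhedron. Flattening at the junctions appears in these works too. Their main theorems assert differentiability, whereas Theorem 3.6 asserts uniform bounds, for a diffeomorphism and on an unbounded domain.

The coloring argument in Step 4 of section 4.2 follows Donaldson's method for globalizing transversality [5]. Proposition 5.2 adapts the known obstruction to uniform analytic parametrization of hyperbolas [1, 22].
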